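\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\recc}{recc}

\title{Tractability of Convex Vector Optimization Problems:\\
A Corrected Characterization with an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The main theorem of Ulus (2018) asserts that a convex vector optimization problem is self-bounded if the weights with bounded weighted sum scalarization form the dual of the recession cone of the upper image, and this dual is not $\{0\}$. The assertion is false for three or more objectives, so it cannot be proved as stated. We show that it holds for all problems with a given recession cone if and only if that cone is polyhedral. In that case the proof is a single inequality. A monotone subsequence argument then yields the characterization for which the theorem was intended: a problem admits polyhedral approximations if and only if those weights form a polyhedral cone.
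\medskip

\noindent{\bf Keywords:} Vector optimization, self-boundedness, weighted sum scalarization, barrier cone, polyhedral approximation.
\medskip

\noindent{\bf MSC 2020 Classification:} 90C29, 90C25, 52A27
\end{abstract}

\section{Introduction}\label{sect:intro}

A convex vector optimization problem (CVOP) asks for the minimal values of a convex map into $\R^q$, where vectors are compared by means of a cone. Benson-type algorithms treat such a problem by enclosing its \emph{upper image} $\cP$ between two nearby polyhedra, see~\cite{cvop}. Without compactness of the feasible region, such polyhedra may not exist. A problem for which they do is called \emph{tractable}.

Ulus~\cite{ulus} related tractability to \emph{self-boundedness}, which means that $\cP$ lies in a translate of its recession cone $\recc\cP$. Let $W$ be the set of weights whose weighted sum scalarization is bounded. The main theorem, \cite[Theorem~4.14]{ulus}, is the implication
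\begin{equation}\label{eq:U}
\{0\}\neq(\recc\cP)^+=W\quad\Longrightarrow\quad\text{the problem is self-bounded}.\tag{U}
\end{equation}

This implication is false for $q\geq3$, and the underlying obstruction is known in convex geometry. Bair~\cite{bair83} stated the corresponding claim for convex sets with closed barrier cone and later restricted it~\cite{bair85}. Goossens~\cite{goossens} gave a counterexample for the circular cone in $\R^3$. Durea and Stamate recount this history in~\cite[Remark~2.19]{durea}. Example~\ref{ex:counter} below shows that~\eqref{eq:U} fails even for three objectives under the component-wise order. Our aim is therefore to determine for which recession cones~\eqref{eq:U} is true, and to prove the valid statement as simply as possible.

For a polyhedral recession cone, two steps lead from bounded scalarizations to tractability, and the conclusions of both are known. The first step gives self-boundedness. The shortest proof we know is that of~\cite[Proposition~2.4]{durea}, which passes to finitely many generators of the dual cone and applies Hoffman's error bound. We use the same generators. Since the cones of a CVOP are solid, which is not assumed in~\cite{durea}, we can omit the error bound and write down the translate explicitly.

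The second step gives arbitrarily accurate polyhedral approximations. It is due to Ney and Robinson~\cite[Theorem~2.1]{ney}; see~\cite[Section~3]{dorfler} for the link with self-boundedness. D\"orfler and L\"ohne~\cite[Corollary~3.14]{dl} obtain approximations by a compact set plus the cone. They use a support function formula for the Hausdorff distance, the continuity of closed convex functions on polyhedra, and Dini's theorem. We need only the fact that a real sequence has a monotone subsequence, and obtain a finite set directly. The argument is adapted from the usual proof of Dickson's lemma~\cite{dickson}, and its output is an additive analogue of the approximate Pareto sets of~\cite{py}. (We quote \cite{bair83,bair85,goossens} and~\cite{ney} from the accounts in~\cite{durea} and~\cite{dorfler}, and make no comparison with their original proofs.)

We also show that both steps fail for \emph{every} non-polyhedral cone. This extends the examples in~\cite{goossens} and~\cite[Example~3.13]{dl}. It is a counterpart for support functions of the known characterizations of polyhedra by the behavior of convex functions on them~\cite{gkr,ernst}.

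Section~\ref{sect:prelim} fixes the notation. Section~\ref{sect:sets} contains the arguments, stated for sets. Section~\ref{sect:cvop} gives the counterexample and the main theorems, and Section~\ref{sect:concl} discusses their consequences. No result of~\cite{ulus} is used.

\section{Preliminaries}\label{sect:prelim}

All cones are convex and contain the origin, and $\cone Z$ is the smallest cone containing $Z$. The \emph{dual cone} of $Z\subseteq\R^q$ is $Z^+:=\{w\mid w^Tz\geq0\text{ for all }z\in Z\}$. The \emph{recession cone} of a nonempty closed convex set $A$ is the closed cone
\[
\recc A:=\{k\in\R^q\mid A+\alpha k\subseteq A\text{ for all }\alpha\geq0\}.
\]
A set is \emph{polyhedral} if it is an intersection of finitely many closed halfspaces. We write $B(a,r)$ for the closed Euclidean ball and
\[
h(A_1,A_2):=\inf\{r>0\mid A_1\subseteq A_2+B(0,r),\ A_2\subseteq A_1+B(0,r)\}
\]
for the Hausdorff distance. We use the following textbook facts, see~\cite[Sections 11, 14, 17--19]{rockafellar}. The last one is needed only for the negative results.
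\begin{enumerate}[(F1)]
\item A point outside a nonempty closed convex set can be strongly separated from it. Consequently, $K^{++}=\cl K$ for every cone $K$.
\item A nonempty set is polyhedral if and only if it equals $\conv V+\cone Z$ for finite sets $V$ and $Z$. The polyhedral cones are the sets $Z^+$ with $Z$ finite, and their duals are polyhedral.
\item The convex hull of a compact set is compact, and a compact convex set is the convex hull of its extreme points.
\end{enumerate}

Throughout, $C\subseteq\R^q$ is a pointed cone with nonempty interior and $c\in\Int C$ is fixed. For a closed cone $K\supseteq C$, put
\[
\Lambda_K:=\{w\in K^+\mid w^Tc=1\}.
\]
If $B(c,r)\subseteq C$ with $r>0$, then $w^Tc\geq r\norm{w}$ for all $w\in K^+$. Hence $\Lambda_K$ is compact, and every nonzero element of $K^+$ is a positive multiple of an element of $\Lambda_K$. In particular, a polyhedral cone $K$ with $C\subseteq K\neq\R^q$ can be written as
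\begin{equation}\label{eq:K}
K=\{y\in\R^q\mid w_i^Ty\geq0,\ i=1,\dots,s\},\qquad w_1,\dots,w_s\in\Lambda_K .
\end{equation}

\section{On Bounding and Approximating Upper Sets}\label{sect:sets}

The following lemma contains both steps described in the introduction. It requires neither convexity nor closedness of the set.

\begin{lemma}\label{lem:key}
Let $K$ be given by~\eqref{eq:K}, and let $S\subseteq\R^q$ be a nonempty set with $t:=\min_i\inf_{y\in S}w_i^Ty>-\infty$. Then:
\begin{enumerate}[(a)]
\item $S\subseteq tc+K$.
\item For every $\epsilon>0$ there is a finite set $\bar S\subseteq S$ with $S\subseteq\bar S+K-\epsilon c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $y\in S$ and every $i$ we have $w_i^T(y-tc)=w_i^Ty-t\geq0$.

(b) If no finite set works, we can successively choose $y^1,y^2,\ldots\in S$ such that $y^l\notin y^j+K-\epsilon c$ whenever $j<l$. Passing to a subsequence, we may assume that each of the $s$ real sequences $(w_i^Ty^j)_j$ is monotone. Each is bounded below, so it is nondecreasing or convergent. Thus, for large $j$, we have $w_i^T(y^{j+1}-y^j)\geq-\epsilon$ for all $i$. This means $y^{j+1}\in y^j+K-\epsilon c$, a contradiction.
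\end{proof}

\begin{definition}
An \emph{upper set} is a closed convex set $A$ with $\emptyset\neq A\neq\R^q$ and $A+C\subseteq A$. It is \emph{self-bounded} if $A\subseteq a+\recc A$ for some $a\in\R^q$. We put
\[
\gamma_A(w):=\inf_{y\in A}w^Ty,\qquad W_A:=\{w\in\R^q\mid\gamma_A(w)>-\infty\}.
\]
\end{definition}

For an upper set $A$, the set $W_A$ is a cone and $C\subseteq\recc A\neq\R^q$. The next lemma is classical, see~\cite[Corollary~14.2.1]{rockafellar}.

\begin{lemma}\label{lem:dual}
Every upper set $A$ satisfies $\recc A=W_A^+$, and hence $(\recc A)^+=\cl W_A$.
\end{lemma}

\begin{proof}
By (F1), $A=\{y\mid w^Ty\geq\gamma_A(w)\text{ for all }w\in W_A\}$. A ray that starts in $A$ and has direction $k$ satisfies these inequalities if and only if $w^Tk\geq0$ for all $w\in W_A$.
\end{proof}

These two lemmas suffice for Theorem~\ref{thm:main}. The rest of this section concerns non-polyhedral cones. For them, the argument of Lemma~\ref{lem:key}(a) needs a bound that is uniform in the weight. The resulting criterion is a form of~\cite[Proposition~1.4]{goossens} and~\cite[Proposition~2.2]{durea}.

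\begin{proposition}\label{prop:uniform}
An upper set $A$ with recession cone $K$ is self-bounded if and only if $\inf_{w\in\Lambda_K}\gamma_A(w)>-\infty$. In that case, $W_A=K^+$.
\end{proposition}

\begin{proof}
If $\gamma_A\geq t$ on $\Lambda_K$ for some $t\in\R$, then $y-tc\in K^{++}=K$ for all $y\in A$. Conversely, if $A\subseteq a+K$, then $\gamma_A(w)\geq w^Ta$ for all $w\in K^+$. So $\gamma_A$ is bounded below on the compact set $\Lambda_K$, and $K^+\subseteq W_A$. Lemma~\ref{lem:dual} gives $W_A\subseteq K^+$.
\end{proof}

\begin{proposition}\label{prop:sharp}
For every non-polyhedral closed cone $K\supseteq C$, there is an upper set $A$ with $\recc A=K$ and $W_A=K^+$ that is not self-bounded.
\end{proposition}

\begin{proof}
Let $\Lambda:=\Lambda_K$. Since $K=\Lambda^+$ is not polyhedral, $\Lambda$ has infinitely many extreme points by (F3). By compactness, there are extreme points $w^j\to\bar w\in\Lambda$ with $r_j:=\norm{w^j-\bar w}>0$. Let $U_j$ be the open ball with center $w^j$ and radius $r_j$. Every $w\in U_j$ satisfies $0<\norm{w-\bar w}<2r_j$. As $r_j\to0$, no point lies in infinitely many $U_j$.

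The compact set $\conv(\Lambda\setminus U_j)$ contains $\bar w$ but not the extreme point $w^j$. By (F1), there are $z\in\R^q$ and $\alpha\in\R$ with $z^Tw^j<\alpha\leq z^Tw$ for all $w\in\Lambda\setminus U_j$. A suitable positive multiple $y^j$ of $z-\alpha c$ therefore satisfies
\begin{equation}\label{eq:peak}
(w^j)^Ty^j=-j,\qquad w^Ty^j\geq0\quad\text{for all }w\in\Lambda\setminus U_j .
\end{equation}
Let $A:=\cl(\conv\{y^1,y^2,\dots\}+K)$. For $w\in\Lambda$, the value $\gamma_A(w)=\inf_jw^Ty^j$ is finite, because only finitely many terms are negative. For $w\notin K^+$ we have $\gamma_A(w)=-\infty$. Thus $A$ is an upper set with $W_A=K^+$, and $\recc A=K$ by Lemma~\ref{lem:dual}. Since $\gamma_A(w^j)\leq-j$, Proposition~\ref{prop:uniform} shows that $A$ is not self-bounded.
\end{proof}

\begin{remark}\label{rem:approx}
The approximation step fails for the same cones. Rescale each $y^j$ by a positive factor so that $\min_{w\in\Lambda}w^Ty^j=-1$, and define $A$ as before. Again $\recc A=K$, but now $\gamma_A\geq-1$ on $\Lambda$, so $A$ is self-bounded. By~\eqref{eq:peak}, $\gamma_A(\bar w)\geq0$ and the minimum is attained at some $u^j\in\Lambda\cap U_j$. In particular, $u^j\to\bar w$. If a finite set $\bar A\subseteq A$ satisfies $A\subseteq\conv\bar A+K-\epsilon c$, then
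\[
-1=(u^j)^Ty^j\geq\min_{y\in\bar A}(u^j)^Ty-\epsilon\quad\text{for all }j.
\]
Letting $j\to\infty$ gives $\epsilon\geq1$. Hence \cite[Proposition~3.7]{ulus}, which asserts for pointed $K$ that such a set $\bar A$ exists for every $\epsilon>0$, also needs a polyhedrality assumption.
\end{remark}

\section{Convex Vector Optimization}\label{sect:cvop}

\subsection{Problem Setting and a Counterexample}

We consider the problem
\begin{equation}\label{eq:P}
\text{minimize } f(x)\text{ with respect to }\leq_C\text{ over }x\in\cX.\tag{P}
\end{equation}
Here $y\leq_Cz$ means $z-y\in C$, the set $\cX\subseteq\R^n$ is nonempty and convex, and $f:\cX\to\R^q$ is convex with respect to $\leq_C$. In~\cite{ulus} the feasible region is described by a convex set and a cone constraint, but its description plays no role here.

The \emph{upper image} $\cP:=\cl(f(\cX)+C)$ is closed and convex. We assume from now on that $\cP\neq\R^q$, which is equivalent to the condition $(\recc\cP)^+\neq\{0\}$ in~\eqref{eq:U}. Then $\cP$ is an upper set. Write $\gamma:=\gamma_{\cP}$. For $w\in C^+$, the number $\gamma(w)=\inf_{x\in\cX}w^Tf(x)$ is the value of the \emph{weighted sum scalarization}, and $\gamma(w)=-\infty$ for all other $w$. Therefore
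\[
W:=\Big\{w\in C^+\;\Big|\;\inf_{x\in\cX}w^Tf(x)>-\infty\Big\}=W_{\cP}.
\]

\begin{definition}
Problem~\eqref{eq:P} is \emph{bounded with respect to} a cone $L$ if $\cP\subseteq a+L$ for some $a\in\R^q$. It is \emph{self-bounded} if this holds for $L=\recc\cP$. It is \emph{tractable} if $h(Q,\cP)<\infty$ for some nonempty polyhedral set $Q$.
\end{definition}

The following example disproves~\eqref{eq:U}.

\begin{ex}\label{ex:counter}
Let $C=\cX=\R^3_+$, $c=(1,1,1)^T$ and
\[
f(x)=\big(x_1+x_3^{3/2},\ \ x_2,\ \ -2\sqrt{x_1x_2}-x_3\big)^T .
\]
All three components are convex and continuous. For $w\in\R^3_+$,
\[
w^Tf(x)=\big(w_1x_1+w_2x_2-2w_3\sqrt{x_1x_2}\big)+\big(w_1x_3^{3/2}-w_3x_3\big).
\]
The first bracket is a quadratic form in $(\sqrt{x_1},\sqrt{x_2})$, and it is bounded below if and only if $w_3^2\leq w_1w_2$. In that case $w_1>0$ or $w_3=0$, so the second bracket is bounded below too. Hence
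\[
W=\{w\in\R^3_+\mid w_3^2\leq w_1w_2\}.
\]
This cone is closed and nonzero, so the hypothesis of~\eqref{eq:U} holds by Lemma~\ref{lem:dual}. Now take $w^j=(j^{-2},1,j^{-1})^T\in W$ and $x^j=(0,0,j^2/4)^T$. Then
\[
\gamma(w^j)\leq(w^j)^Tf(x^j)=\frac j8-\frac j4=-\frac j8,\qquad 1\leq c^Tw^j\leq3 .
\]
By Proposition~\ref{prop:uniform}, the problem is not self-bounded.
\end{ex}

\begin{remark}
The proof of~\eqref{eq:U} in~\cite{ulus} rests on Lemma~4.13 there. The last display in the proof of that lemma interchanges two limits to conclude that $\gamma$ is continuous along a convergent sequence of normalized weights. In Example~\ref{ex:counter}, the weights $w^j/c^Tw^j$ converge to $(0,1,0)^T$, where $\gamma$ vanishes, while their values tend to $-\infty$. The example also rules out the alternative derivation of~\eqref{eq:U} from~\cite{zaffaroni} that is suggested in~\cite{ulus}.
\end{remark}

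\subsection{Self-Bounded and Tractable Problems}

In the following theorem, (b)$\Rightarrow$(c) is the corrected form of~\eqref{eq:U}, and (a)$\Leftrightarrow$(e) characterizes tractability by weighted sum scalarizations alone.

\begin{theorem}\label{thm:main}
Let $K:=\recc\cP$. The following are equivalent.
\begin{enumerate}[(a)]
\item $W$ is polyhedral.
\item $K$ is polyhedral and $W=K^+$.
\item $K$ is polyhedral and~\eqref{eq:P} is self-bounded.
\item $K$ is polyhedral, and for every $\epsilon>0$ there is a finite set $\bar\cX\subseteq\cX$ with
\begin{equation}\label{eq:sandwich}
\conv f(\bar\cX)+K\ \subseteq\ \cP\ \subseteq\ \conv f(\bar\cX)+K-\epsilon c .
\end{equation}
\item \eqref{eq:P} is tractable.
\end{enumerate}
\end{theorem}

\begin{proof}
Whenever $K$ is polyhedral, we write it in the form~\eqref{eq:K}.

(a)$\Rightarrow$(b). By Lemma~\ref{lem:dual} and (F2), $K=W^+$ is polyhedral and $K^+=\cl W=W$.

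(b)$\Rightarrow$(c). Each $w_i$ lies in $K^+=W$, so Lemma~\ref{lem:key}(a) applies to $S=\cP$.

(c)$\Rightarrow$(d). As $f(\cX)$ lies in a translate of $K$, Lemma~\ref{lem:key}(b) applies to $S=f(\cX)$. It gives a finite set $\bar\cX\subseteq\cX$ with $f(\cX)\subseteq f(\bar\cX)+K-\epsilon c$. The right-hand side is closed and stable under addition of $C$, so it contains $\cP$. The first inclusion in~\eqref{eq:sandwich} holds because $\cP$ is convex and $\cP+K=\cP$.

(d)$\Rightarrow$(e). The set $Q:=\conv f(\bar\cX)+K$ is polyhedral, and $h(Q,\cP)\leq\epsilon\norm{c}$.

(e)$\Rightarrow$(a). Write $Q=\conv V+\cone Z$ with $V$ and $Z$ finite. Since $h(Q,\cP)<\infty$, the same linear functions are bounded below on $Q$ and on $\cP$. Hence $W=Z^+$.
\end{proof}

\begin{remark}
If $f(\cX)+C$ is closed, then $\bar\cX$ can be chosen to consist of \emph{weak minimizers}, that is, of points $x'$ with $f(x')\notin f(\cX)+\Int C$. Indeed, let $x\in\bar\cX$. Since $w_1\in W$ and $w_1^Tc=1$, there is a largest $\lambda\geq0$ with $f(x)-\lambda c\in\cP$. Choose $x'\in\cX$ with $f(x')\leq_Cf(x)-\lambda c$. Then $x'$ is a weak minimizer, as otherwise $f(x)-\lambda c\in\Int\cP$. Since $f(x')\leq_Cf(x)$, replacing $x$ by $x'$ preserves~\eqref{eq:sandwich}.
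\end{remark}

The next theorem shows that no weaker condition on the recession cone can replace polyhedrality.

\begin{theorem}\label{thm:sharp}
Let $K$ be a closed cone with $C\subseteq K\neq\R^q$. Implication~\eqref{eq:U} holds for all problems with ordering cone $C$ and $\recc\cP=K$ if and only if $K$ is polyhedral. In particular, \eqref{eq:U} is true as stated for $q\leq2$. It is false for every $q\geq3$, even for $C=\R^q_+$, linear $f$ and closed $\cX$.
\end{theorem}

\begin{proof}
If $K$ is polyhedral, apply (b)$\Rightarrow$(c) of Theorem~\ref{thm:main}. Otherwise, let $\cX$ be the set $A$ of Proposition~\ref{prop:sharp} and let $f(x)=x$. Then $\cP=A$, so~\eqref{eq:U} fails. For $q\leq2$, every closed cone is polyhedral. For $q\geq3$, the circular cone $\{y\mid y_1+\dots+y_q\geq\norm{y}\}$ contains $\R^q_+$ and is not polyhedral.
\end{proof}

Finally, we identify what the hypothesis of~\eqref{eq:U} means for an arbitrary recession cone.

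\begin{proposition}\label{prop:exact}
$W=(\recc\cP)^+$ holds if and only if~\eqref{eq:P} is bounded with respect to every polyhedral cone $L\supseteq\recc\cP$.
\end{proposition}

\begin{proof}
Let $W=(\recc\cP)^+$ and let $L$ be such a cone, where we may assume $L\neq\R^q$. Then $L^+\subseteq W$, so Lemma~\ref{lem:key}(a) applies to the cone $L$ and the set $\cP$. Conversely, for $w\in(\recc\cP)^+$, boundedness with respect to $L=\{y\mid w^Ty\geq0\}$ gives $w\in W$. The inclusion $W\subseteq(\recc\cP)^+$ holds by Lemma~\ref{lem:dual}.
\end{proof}

\section{Concluding Remarks}\label{sect:concl}

Weighted sum scalarizations characterize three properties of a CVOP with $\cP\neq\R^q$. The problem is tractable exactly when $W$ is polyhedral. It is self-bounded exactly when $\gamma$ is bounded below on $\Lambda_{\recc\cP}$. It is bounded with respect to all polyhedral cones containing $\recc\cP$ exactly when $W$ is closed. Each property implies the next, and all three coincide for $q\leq2$. For $q\geq3$, an upper image equal to a non-polyhedral cone separates the first two, and Theorem~\ref{thm:sharp} separates the last two.

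The boundedness test proposed in~\cite[Section~5]{ulus} remains valid for a polyhedral ordering cone $C$. One solves a weighted sum problem for each of the finitely many normalized generators $w_i$ of $C^+$. If all values are finite, then Lemma~\ref{lem:key}(a) gives the initial outer approximation $\cP\subseteq(\min_i\gamma(w_i))\,c+C$. For a non-polyhedral closed ordering cone, Proposition~\ref{prop:sharp} with $K=C$ shows that even the finiteness of $\gamma$ on all of $C^+$ is not enough.

\begin{thebibliography}{99}
\bibitem{bair83} J.~Bair. Liens entre le c\^one d'ouverture interne et l'internat du c\^one asymptotique d'un convexe. \emph{Bull. Soc. Math. Belg. S\'er. B}, 35:177--187, 1983.
\bibitem{bair85} J.~Bair. Retour sur les caract\`eres ferm\'e et relativement ouvert du c\^one-barri\`ere d'un convexe. \emph{Comment. Math. Univ. Carolin.}, 26:315--318, 1985.
\bibitem{dickson} L.~E. Dickson. Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. \emph{Amer. J. Math.}, 35:413--422, 1913.
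\bibitem{dorfler} D.~D\"orfler. On the approximation of unbounded convex sets by polyhedra. \emph{J. Optim. Theory Appl.}, 194:265--287, 2022.
\bibitem{dl} D.~D\"orfler and A.~L\"ohne. Convex sets approximable as the sum of a compact set and a cone. arXiv:2401.09026, 2024.
\bibitem{durea} M.~Durea and E.-C. Stamate. Dually cone-boundedness of a set and applications. arXiv:2601.07517, 2026.
\bibitem{ernst} E.~Ernst. A converse of the Gale--Klee--Rockafellar theorem: continuity of convex functions at the boundary of their domains. \emph{Proc. Amer. Math. Soc.}, 141:3665--3672, 2013.
\bibitem{gkr} D.~Gale, V.~Klee, and R.~T. Rockafellar. Convex functions on convex polytopes. \emph{Proc. Amer. Math. Soc.}, 19:867--873, 1968.
\bibitem{goossens} P.~Goossens. Hyperbolic sets and asymptotes. \emph{J. Math. Anal. Appl.}, 116:604--618, 1986.
\bibitem{cvop} A.~L\"ohne, B.~Rudloff, and F.~Ulus. Primal and dual approximation algorithms for convex vector optimization problems. \emph{J. Global Optim.}, 60:713--736, 2014.
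\bibitem{ney} P.~E. Ney and S.~M. Robinson. Polyhedral approximation of convex sets with an application to large deviation probability theory. \emph{J. Convex Anal.}, 2:229--240, 1995.
\bibitem{py} C.~H. Papadimitriou and M.~Yannakakis. On the approximability of trade-offs and optimal access of web sources. In \emph{Proc. 41st FOCS}, pages 86--92, 2000.
\bibitem{rockafellar} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{ulus} F.~Ulus. Tractability of convex vector optimization problems in the sense of polyhedral approximations. \emph{J. Global Optim.}, 72:731--742, 2018. Cited with the numbering of arXiv:1702.05645.
\bibitem{zaffaroni} A.~Zaffaroni. Convex radiant costarshaped sets and the least sublinear gauge. \emph{J. Convex Anal.}, 20:307--328, 2013.
\end{thebibliography}

\end{document}
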